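# Deconvolution remains possible when the unknown noise has dependent components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivariate signal is observed with additive noise of unknown law. Gassiat, Le Corff and Lehéricy proved that both laws are identifiable up to translation when the noise consists of two independent blocks. This paper removes the independence requirement. We first treat blocks that are independent only conditionally on a hidden label with $K$ values; the case $K=1$ contains their theorem. We then drop the blocks altogether. The noise may be built, by finitely many sums and mixtures, from arbitrary laws on unknown hyperplanes and from laws whose characteristic function solves some algebraic partial differential equation. The signal must then satisfy a stronger dependence assumption, and we prove that almost every signal does, in the sense of both measure and category. We also give explicit criteria in two submodels. Finally, we show that identifiability fails for every pair of bounded signals once countable mixtures are allowed.

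## 1 Introduction

In the deconvolution model one observes
$$
Y=X+\varepsilon\in\mathbb R^d,\qquad d\ge2, \tag{1}
$$
where the signal $X$, with law $R$, and the noise $\varepsilon$, with law $Q$, are independent. When $Q$ is unknown and no sample of pure noise is available, the first question is whether $R*Q$ determines $R$.

Gassiat, Le Corff and Lehéricy [6], building on [5, 7], gave a general positive answer. Write $d=d_1+d_2$ and $\Phi_R(z)=\int e^{iz^\top x}R(dx)$. Let $\mathcal M_\rho$ be the set of laws whose Laplace transform is at most $a\exp(b\|\lambda\|^\rho)$ for some $a,b$. Their theorem says that $(R,Q)$ is identifiable up to translation under three assumptions:

- the noise blocks $\varepsilon^{(1)}\in\mathbb R^{d_1}$ and $\varepsilon^{(2)}\in\mathbb R^{d_2}$ are independent;
- $R\in\mathcal M_\rho$ for some $\rho<2$;
- the signal blocks are dependent, in the sense that
$$
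\Phi_R(z_1,\cdot)\not\equiv0\ \text{ for all } z_1\in\mathbb C^{d_1},\qquad \Phi_R(\cdot,z_2)\not\equiv0\ \text{ for all } z_2\in\mathbb C^{d_2}. \tag{2}
$$

Later work has concentrated on the signal. Hälvä et al. [8] allow $\rho<3$ for stationary signals without a Gaussian component. Capitao-Miniconi, Gassiat and Lehéricy give geometric conditions for (2) in [1], and allow every finite $\rho$ for repeated measurements in [2]. All these results keep independent noise blocks, as do Kotlarski's lemma and its extensions in [4]. For repeated measurements, independence can be weakened to a conditional mean restriction [17]. That argument relies on the signal having two equal blocks.

Independence fails as soon as the two blocks share something: a burst of interference, an outlier indicator, a random volatility. The purpose of this paper is to show that deconvolution survives such dependence. Theorem 1 gives identifiability for an increasing family of noise models, the smallest of which contains the model of [6]. The largest is closed under sums, finite mixtures and invertible linear maps, and is weakly dense among all laws on $\mathbb R^d$. Theorem 4 shows that almost every signal satisfies the assumption needed for this largest model.

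The reason is a difference in complexity. The noises considered here are described by finitely many arbitrary functions of fewer than $d$ variables. The complex zero set of a typical $\Phi_R$ cannot be described in this way, and neither can any of its irreducible components.

Comparing zero sets and concluding by Hadamard's theorem is the strategy of [5, 6]. Separating convolution factors through components of a zero set goes back to Lane and Bates [14] in imaging. Counting derivatives to rule out representations by functions of fewer variables is due to Hilbert and Ostrowski [15]. Its entropy version is due to Vitushkin and Kolmogorov, see [13].

Section 2 states the identifiability theorem and treats two submodels. Section 3 shows that the assumption on the signal is generic, and Section 4 deals with countable mixtures. Section 5 lists open questions. The proofs are in the appendices.

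## 2 Identifiability results

### 2.1 General theorem

A function has *rank at most $K$* if it can be written $\sum_{k=1}^K a_k(z_1)b_k(z_2)$. An entire function has *finite order* if it is bounded by $a\exp(a\|z\|^\varrho)$ for some $a,\varrho$. A meromorphic function has finite order if it is a quotient of two such functions.

An analytic or meromorphic function $u$ on a connected open set is *differentially algebraic* if
$$
P\big((\partial^\alpha u)_{|\alpha|\le m}\big)=0
$$
for some $m$ and some nonzero complex polynomial $P$. One equation suffices. We use the following standard facts [12, Chapter II].

**(DA)** Sums, products, quotients and derivatives of differentially algebraic functions are differentially algebraic. So is any analytic solution of a nonzero polynomial differential equation with differentially algebraic coefficients. A function is differentially algebraic if and only if its derivatives of order at most $n$ generate a field of transcendence degree $O(n^{d-1})$.

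The assumptions are indexed by an integer $K\ge1$ or by the symbol $\star$. The first two concern the noise.

**H1$_K$.** Near the origin of $\mathbb R^d$, $\Phi_Q$ has rank at most $K$.

**H1$_\star$.** On a neighbourhood of the origin of $\mathbb R^d$, $\Phi_Q$ is a polynomial in finitely many functions, each of one of two types:

- (a) an arbitrary function that is constant along the lines of some fixed direction;
- (b) a function that is analytic and differentially algebraic near each point of a dense open subset of the neighbourhood.

The next two concern the zero set $Z_R=\{z\in\mathbb C^d:\Phi_R(z)=0\}$ of the signal.

**H2$_K$.** No irreducible component of $Z_R$ lies in the zero set of a nonzero entire function of finite order and rank at most $K$.

**H2$_\star$.** No irreducible component of $Z_R$ lies in the polar set of a differentially algebraic meromorphic function of finite order.

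**Theorem 1.** *Let $K\in\{1,2,\dots\}\cup\{\star\}$ and $\rho<2$. Let $Q,\widetilde Q$ satisfy H1$_K$, and let $R,\widetilde R\in\mathcal M_\rho$ satisfy H2$_K$. If $R*Q=\widetilde R*\widetilde Q$, then the two pairs are equal up to translation: for some $x\in\mathbb R^d$,*
$$
\widetilde R=R*\delta_x,\qquad \widetilde Q=Q*\delta_{-x}.
$$

The proof is in Appendix A.

**Comments on the noise assumption.** Assumption H1$_K$ holds when the blocks are independent conditionally on a hidden label with $K$ values, whatever the conditional laws. Two consecutive values of a hidden Markov noise with $K$ regimes are an example. For $d=2$, any polynomial or checkerboard copula with arbitrary marginals satisfies H1$_K$ for some $K$. Since histograms have finite rank, the union of these models is weakly dense among all laws.

Assumption H1$_\star$ is weaker than every H1$_K$, and it does not refer to blocks. It is preserved by convolutions, finite mixtures and invertible linear maps. It covers in particular:

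- $\varepsilon=M\eta$, with $M$ an unknown matrix of unknown width and $\eta$ having independent coordinates of arbitrary laws;
- all finite Gaussian mixtures;
- $\varepsilon=Tb+\sqrt T\,G$, with $G$ centred nondegenerate Gaussian, $b\in\mathbb R^d$, and $T\ge0$ independent of $G$ with arbitrary law, such as multivariate Student or Cauchy noise.

In the last example, $\Phi_Q$ is, off the origin, a holomorphic function of one variable composed with a polynomial. The transcendence degree in (DA) is therefore $O(n)$. No moment is required of the noise. The two noises in Theorem 1 need not share their directions, their equations or their number of terms.

**Comments on the signal assumption.** An irreducible hypersurface on which a nonzero product $a(z_1)b(z_2)$ vanishes has the form $C_1\times\mathbb C^{d_2}$ or $\mathbb C^{d_1}\times C_2$. Hence (2) implies H2$_1$, and the case $K=1$ contains the theorem of [6]. If $B$ is a nonzero entire function of finite rank, then $1/B$ is differentially algebraic. Hence H2$_\star$ implies every H2$_K$.

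Some strengthening of (2) is unavoidable for $K\ge2$. Let $R$ be uniform on $\{(0,0),(1,1)\}$ and $\widetilde R$ uniform on $\{(0,0),(2,2)\}$. Both satisfy (2) and both have rank two, so each can serve as the noise of the other. Section 3 shows that the strengthening excludes only a negligible set of signals.

### 2.2 Identification of structured submodels

In the two submodels below, H2$_K$ is replaced by explicit conditions. Here $K$ is an integer. The proofs are in Appendix B.

#### 2.2.1 Latent class signals

Call functions $U_1,\dots,U_r$ *free* if no nonzero homogeneous polynomial vanishes identically on $(U_1,\dots,U_r)$. Say that $R$ is *free of rank $r$* if
$$
\Phi_R(z_1,z_2)=\sum_{j=1}^rU_j(z_1)V_j(z_2),
$$
with $(U_j)$ free and $(V_j)$ free.

**Theorem 2.** *Let $R,\widetilde R\in\mathcal M_\rho$, $\rho<2$, satisfy (2) and be free of ranks $r,\widetilde r>K$. Let $Q,\widetilde Q$ satisfy H1$_K$. If $R*Q=\widetilde R*\widetilde Q$, the two pairs are equal up to translation.*

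The threshold is optimal. Signals of rank at most $K$ satisfy H1$_K$, and $R*\widetilde R=\widetilde R*R$.

For example, let $(X^{(1)},X^{(2)})$ be two steps of a Markov chain on $\{x_1,\dots,x_r\}$, with positive initial law and invertible transition matrix. Assume that $x_2-x_1,\dots,x_r-x_1$ are linearly independent over $\mathbb Q$. Then the functions $U_j=e^{ix_j^\top z}$ are free, and $(V_j)$ is an invertible linear image of the same family. Condition (2) also holds. Such chains are thus identifiable in any noise with fewer regimes than the chain has states.

#### 2.2.2 Signals with a strictly convex hull

A compact convex set is *strictly convex* if it has nonempty interior and its boundary contains no segment.

**Theorem 3.** *Let $R,\widetilde R$ be compactly supported, let $Q,\widetilde Q$ satisfy H1$_K$ for some integer $K$, and assume $R*Q=\widetilde R*\widetilde Q$.*

1. *If the convex hulls of the two signal supports are strictly convex, they are translates of each other.*
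2. *Assume that each signal has the form $(1-p)R_0+p\,\mathrm{Unif}(\Omega)$, with its own $p\in(0,1]$, its own strictly convex $\Omega$, and its own law $R_0$ with support in the interior of $\Omega$. Then the two pairs are equal up to translation.*

In the second statement $R_0$ is arbitrary and may have independent components. An arbitrarily faint uniform background on an unknown strictly convex region makes it identifiable under every noise of finite rank.

## 3 Almost every signal is identifiable

We express "almost every" through one random perturbation that works at every starting point, as in the notion of prevalence [10].

**Theorem 4.**

1. *Let $\mathsf B\subset\mathbb R^d$ be a closed ball. There is a random $C^\infty$ function $g$, supported in $\mathsf B$, with $|g|\le1$ and $\int g=0$, having the following property. Let $\rho<\infty$, $R_0\in\mathcal M_\rho$ and $\delta>0$ be such that $R_0(dx)\ge\delta\mathbf 1_{\mathsf B}(x)\,dx$. Then the law $R_0(dx)+\delta g(x)\,dx$ satisfies H2$_\star$ almost surely.*
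2. *Let $S\subset\mathbb R^d$ be compact with nonempty interior. The laws on $S$ satisfying H2$_\star$ contain a dense $G_\delta$ set, for the weak topology and for total variation. The same holds among probability densities on $S$, for the $L^1$ distance.*

The proof is in Appendix C. Together, Theorems 1 and 4 give a single set containing almost every signal of $\mathcal M_\rho$, $\rho<2$, on which model (1) is identifiable simultaneously for all noises satisfying H1$_\star$.

## 4 Failure for countable mixtures

The number of regimes may be unknown and arbitrarily large. It cannot be allowed to be infinite, even with factorially small weights.

**Proposition 5.** *Let $R,\widetilde R$ be any two compactly supported laws and let $\theta>0$. There are $Q,\widetilde Q$ with $R*Q=\widetilde R*\widetilde Q$, each a countable mixture of laws with independent blocks. Apart from one component, the components are indexed by $(\alpha,\pm)$ with $\alpha\in\mathbb N^{d_1}\setminus\{0\}$, and have weights at most $2\theta^{|\alpha|}/\alpha!$.*

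The proof is in Appendix D. For this noise model, no dependence assumption on bounded signals can restore identifiability.

## 5 Conclusion and future works

Independence of the noise blocks is one instance of a more general reason for identifiability: the noise is described by functions of fewer variables than the signal.

Three questions remain open. First, H2$_\star$ is generic, but we have not verified it for any density given in closed form. Second, Proposition 5 leaves room for countable mixtures whose weights decay much faster than factorially. Third, this paper concerns identifiability only, and gives no rates of estimation.

## Appendix A. Proof of Theorem 1

In the next two lemmas, $R,\widetilde R\in\mathcal M_\rho$ and $R*Q=\widetilde R*\widetilde Q$. We set $F=\Phi_{\widetilde R}/\Phi_R$, a meromorphic function of finite order. The noise characteristic functions need not be differentiable, so the first task is to eliminate them.

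**Lemma 6.** *Let $Q,\widetilde Q$ satisfy H1$_K$ for an integer $K$. There are nonzero functions $A,B$ of rank at most $K$, whose factors are entire of finite order, such that*
$$
\Phi_RA=\Phi_{\widetilde R}B\quad\text{on }\mathbb C^d. \tag{3}
$$
*If $R,\widetilde R$ are compactly supported, the factors may be taken to be Fourier transforms of compactly supported complex measures.*

*Proof.* Let $\mathcal A_j$ be the ring of entire functions of finite order on $\mathbb C^{d_j}$. In the compact case, let it be the ring of Fourier transforms of compactly supported complex measures.

Consider a homogeneous linear system with $J$ unknowns, any number of equations, and coefficients in $\mathcal A_j$. If it has a nonzero solution at each point of a nonempty real open set, then it has a nonzero solution in $\mathcal A_j^J$. Indeed, all $J\times J$ minors vanish on that set, hence identically. So there is a nonzero solution over the fraction field, and we clear denominators. We use this observation twice.

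Choose real balls $O_1,O_2$ centred at $0$ such that, on $O_1\times O_2$, $\Phi_Q$ does not vanish and
$$
\Phi_Q=\sum_k a_k\otimes b_k,\qquad \Phi_{\widetilde Q}=\sum_k\widetilde a_k\otimes\widetilde b_k .
$$
Take both expansions with the fewest terms. Then each of the four families is linearly independent. The $b_k$ are linear combinations of functions $\Phi_Q(t_1,\cdot)$, so they are continuous, and likewise for the $\widetilde b_k$. We have
$$
\sum_k\Phi_R(t_1,t_2)b_k(t_2)\,a_k(t_1)-\sum_k\Phi_{\widetilde R}(t_1,t_2)\widetilde b_k(t_2)\,\widetilde a_k(t_1)=0 .
$$

View this as a system indexed by $t_2\in O_2$, with coefficients in $\mathcal A_1$. It has the nonzero solution $(a_k(t_1),\widetilde a_k(t_1))$ at each $t_1\in O_1$. So it has a nonzero solution $(\alpha_k,\widetilde\alpha_k)$ in $\mathcal A_1$. The functions $A_1=\sum\alpha_k\otimes b_k$ and $B_1=\sum\widetilde\alpha_k\otimes\widetilde b_k$ are not both zero, by linear independence. They satisfy $\Phi_RA_1=\Phi_{\widetilde R}B_1$ on $\mathbb C^{d_1}\times O_2$.

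Regroup terms so that $(\alpha_k)$ and $(\widetilde\alpha_k)$ are each linearly independent. The new vector $(b_k,\widetilde b_k)$ is continuous and not identically zero, so it is nonzero on an open set. Now view the identity as a system indexed by $z_1\in\mathbb C^{d_1}$, with coefficients in $\mathcal A_2$. It has a nonzero solution $(\beta_k,\widetilde\beta_k)$ in $\mathcal A_2$.

Put $A=\sum\alpha_k\otimes\beta_k$ and $B=\sum\widetilde\alpha_k\otimes\widetilde\beta_k$. They satisfy (3) and are not both zero. By (3), neither is zero. ∎

The next proof is a nonlinear version of the elimination by finite differences used for the Darmois–Skitovich theorem [11].

**Lemma 7.** *If $Q,\widetilde Q$ satisfy H1$_\star$, then $F$ is differentially algebraic.*

*Proof.* There is a real open ball $O$, close to the origin, on which $\Phi_R$ and $\Phi_{\widetilde Q}$ do not vanish and
$$
F=\frac{\Phi_Q}{\Phi_{\widetilde Q}}=\frac{p(u,f)}{q(u,f)} .
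$$
Here $p,q$ are polynomials, and the entries of $u=(u_1,\dots,u_l)$ are analytic and differentially algebraic on $O$. The entry $f_j$ of $f=(f_1,\dots,f_J)$ is constant along the lines of direction $w_j\ne0$.

*Step 1: a finite set met by few lines.* The group generated by the $w_j$ is isomorphic to some $\mathbb Z^s$. Let $\Lambda\subset\mathbb R^d$ correspond to a large cube in it. The number $N_j$ of lines of direction $w_j$ meeting $\Lambda$ is at most
$$
\#\{\lambda\in\Lambda:\lambda+w_j\notin\Lambda\}=o(\#\Lambda).
$$
Fix $\Lambda$ with $\sum_jN_j<\#\Lambda$.

*Step 2: elimination of $f$.* Choose a smaller ball $O'$ and $h_0>0$ such that $t+h\Lambda\subset O$ for $t\in O'$ and $|h|<h_0$. Let $\mathcal R$ be the $\mathbb C$-algebra generated by the analytic functions $(t,h)\mapsto u_i(t+h\lambda)$. It is an integral domain.

For each $j$, introduce one indeterminate $y_{j,\ell}$ for each of the $N_j$ lines $\ell$. For $\lambda\in\Lambda$, set
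$$
p_\lambda=p\big(u(t+h\lambda),(y_{j,\lambda+\mathbb Rw_j})_j\big)\in\mathcal R[y],
$$
and define $q_\lambda$ in the same way. For fixed $(t,h)$, the substitution $y_{j,\lambda+\mathbb Rw_j}=f_j(t+h\lambda)$ is well defined. It gives $q_\lambda$ a nonzero value, and gives $p_\lambda/q_\lambda$ the value $F(t+h\lambda)$.

The $\#\Lambda$ fractions $p_\lambda/q_\lambda$ involve fewer than $\#\Lambda$ indeterminates. They are therefore annihilated by a nonzero polynomial $S$ with coefficients in $\mathcal R$. Substituting gives
$$
S\big(t,h;(F(t+h\lambda))_{\lambda\in\Lambda}\big)=0\qquad(t\in O',\ |h|<h_0). \tag{4}
$$

*Step 3: a differential equation.* Let $\gamma$ be analytic near $0\in\mathbb R^d$. The coefficient of $h^k$ in $S(t,h;(\gamma(h\lambda))_\lambda)$ has the form
$$
T_k\big(t;(\partial^\alpha\gamma(0))_{|\alpha|\le k}\big).
$$
Here $T_k$ is a polynomial whose coefficients are polynomials in the derivatives of $u$ at $t$. Taking $\gamma=F(t+\cdot)$ in (4) gives $T_k(t;(\partial^\alpha F(t))_\alpha)=0$ for all $k$.

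Suppose that every $T_k$ is the zero polynomial. By analyticity in $h$, $S(t,h;(\gamma(h\lambda))_\lambda)=0$ for every polynomial $\gamma$. For $h\ne0$, interpolation makes the values $\gamma(h\lambda)$ arbitrary. Hence $S=0$, a contradiction. So some $T_k$ is nonzero, and (DA) shows that $F$ is differentially algebraic on $O'$. The equation extends to $\mathbb C^d$ by analytic continuation. ∎

*End of the proof of Theorem 1.* Every irreducible component of the polar set of $F$ is a component of $Z_R$. If $K$ is an integer, then $F=A/B$, so $B$ vanishes on such a component. This contradicts H2$_K$. If $K=\star$, such a component contradicts H2$_\star$, by Lemma 7. So $F$ is entire, and by symmetry so is $1/F$.

Write $F=e^G$ with $G$ entire and $G(0)=0$. On each complex line through $0$, the functions $\Phi_R$ and $\Phi_{\widetilde R}$ have order less than $2$ and the same zeros, with multiplicities. By Hadamard's theorem, $G$ is linear on that line. Its homogeneous parts of degree at least two therefore vanish.

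Since $F(-t)=\overline{F(t)}$ for real $t$, we get $G(z)=ix^\top z$ with $x\in\mathbb R^d$. Thus $\widetilde R=R*\delta_x$. Finally, $\Phi_Q(t)=e^{ix^\top t}\Phi_{\widetilde Q}(t)$ on the dense set where $\Phi_R(t)\neq0$, hence everywhere. ∎

## Appendix B. Proofs of Section 2.2

### B.1 Proof of Theorem 2

Take $A,B$ from Lemma 6. Expand $\Phi_R,\Phi_{\widetilde R},A,B$ as finite sums of products, using the free expansions for the first two. All factors are entire of finite order; for instance, each $U_j$ is a linear combination of functions $\Phi_R(\cdot,z_2)$.

For $j=1,2$, the factors depending on $z_j$ generate a finitely generated integral $\mathbb C$-algebra. It is the coordinate ring of an irreducible affine variety $\mathcal X_j$. The tensor product of the two algebras embeds in the functions on $\mathbb C^d$. So (3) becomes an identity of regular functions on $\mathcal X_1\times\mathcal X_2$:
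$$
PA=\widetilde PB,\qquad P(x,y)=\sum_{j=1}^r U_j(x)V_j(y).
$$

Freeness says that the rational maps $[U]$ and $[V]$ to $\mathbb P^{r-1}$ are dominant, and likewise for $\widetilde R$. Replace $\mathcal X_1,\mathcal X_2$ by nonempty affine Zariski open subsets. We may then assume that both are smooth and that the four maps are everywhere defined submersions.

We claim that $\{P=0\}$ and $\{B=0\}$ have no common component. Otherwise, choose a point $(x_0,y_0)$ on a common component and on no other component of $\{PB=0\}$. Then $P$ and $B$ have the same zeros in a neighbourhood $N_1\times N_2$ of this point.

Write $B=\sum_{k\le K}\alpha_k\otimes\beta_k$. Since $[U]$ is an open map and $V(y_0)\ne0$, the function $P(\cdot,y_0)$ is not identically zero on $N_1$. Hence $\beta(y_0)\ne0$, and we may assume that $\beta\neq0$ on $N_2$. The set
$$
\mathcal Y=\{y\in N_2:[\beta(y)]=[\beta(y_0)]\}
$$
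is defined by $K-1$ equations, so it has codimension at most $K-1$ at $y_0$.

For $y\in\mathcal Y$, the functions $B(\cdot,y)$ and $B(\cdot,y_0)$ are proportional. So $P(\cdot,y)$ and $P(\cdot,y_0)$ have the same zeros in $N_1$. The hyperplanes of $\mathbb P^{r-1}$ defined by $V(y)$ and $V(y_0)$ thus have the same nonempty trace on the open set $[U](N_1)$, and they coincide. Hence $\mathcal Y$ lies in a fibre of $[V]$, which has codimension $r-1>K-1$. This contradiction proves the claim.

By the claim and by symmetry, $\widetilde P/P$ is regular and nowhere zero. Rosenlicht's theorem [16] states that such a function on a product of irreducible varieties is a product of functions of each factor. So $F=a(z_1)b(z_2)$, with $a,b$ meromorphic of finite order. In other words, (3) holds with $A,B$ of rank one. Since (2) implies H2$_1$, the end of the proof of Theorem 1 applies. ∎

### B.2 Proof of Theorem 3

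For a nonzero compactly supported complex measure $\mu$, set $h_\mu(\lambda)=\max_{x\in\operatorname{supp}\mu}\lambda^\top x$. The theorem of supports [9, Theorem 4.3.3] states that $h_{\mu*\nu}=h_\mu+h_\nu$. By Lemma 6,
$$
R*\mu=\widetilde R*\nu,
$$
where $\mu,\nu$ are nonzero finite sums of compactly supported product measures.

We first show the following. Let $\mu\ne0$ be a sum of $K$ such products, and let $u\in\mathbb R^{d_1}$, $v\in\mathbb R^{d_2}$ be nonzero. Then $(s,t)\mapsto h_\mu(su,tv)$ is piecewise linear, with finitely many sectors.

Consider the image of $\operatorname{supp}\mu$ under $(x,y)\mapsto(u^\top x,v^\top y)$. Suppose it has $K+1$ maximal points for the coordinatewise order. Let $(x_i,y_i)$ be preimages in the support, ordered so that $u^\top x_i$ is strictly increasing. For $i>j$, maximality gives $(x_i,y_j)\notin\operatorname{supp}\mu$.

Choose test functions $\varphi_i,\chi_i$ supported very close to $x_i,y_i$, with $\int\varphi_i\otimes\chi_i\,d\mu\ne0$. The matrix $(\int\varphi_i\otimes\chi_j\,d\mu)_{i,j}$ is triangular and invertible, of size $K+1$. But its rank is at most $K$. So there are at most $K$ maximal points, which proves the assertion for $s,t\ge0$. Changing the signs of $u,v$ gives the other quadrants.

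*Statement 1.* By strict convexity, $h=h_R-h_{\widetilde R}$ is $C^1$ off the origin. It also equals $h_\nu-h_\mu$. So $(s,t)\mapsto h(su,tv)$ is piecewise linear and $C^1$ off the origin, hence linear. Fix $v\neq 0$. Then
$$
h(u,0)=\frac{d}{ds}h(su,v)\Big|_{s=0},
$$
which is linear in $u$. Similarly $h(0,v)$ is linear in $v$. As $h(u,v)=h(u,0)+h(0,v)$, the function $h$ is linear, and the hulls are translates.

*Statement 2.* After a translation, the two signals have the same $\Omega$. The measure $\omega=\widetilde pR-p\widetilde R$ has its support in the interior of $\Omega$, and
$$
\omega*\mu=\widetilde R*\nu',\qquad \nu'=\widetilde p\nu-p\mu .
$$
Suppose $\omega\ne0$. Then $\nu'\neq0$ and $\ell:=h_{\widetilde R}-h_\omega=h_\mu-h_{\nu'}$. On a plane $\{(su,tv)\}$, this function is piecewise linear and positive off the origin.

As a function of the angle on the unit circle, $\ell$ is strictly concave on each sector, since $\ell''=-\ell<0$ there. At its minimum, its derivative therefore jumps strictly upwards. Since $h_{\widetilde R}$ is $C^1$, the angular derivative of $h_\omega$ jumps strictly downwards there. This is impossible for a convex function.

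So $\omega=0$. Comparing total masses gives $p=\widetilde p$, and then $R=\widetilde R$. The noises are equal as in Appendix A. ∎

## Appendix C. Proof of Theorem 4

### C.1 The perturbation

We may assume that $\mathsf B$ is centred at $0$. Let $\psi_1$ be the bump $\exp(-1/(1-\|x\|^2))\mathbf 1_{\|x\|<1}$, rescaled to have support $\mathsf B$. It belongs to the Gevrey class of order two:
$$
\|\partial^\alpha\psi_1\|_\infty\le C^{|\alpha|}|\alpha|^{2|\alpha|}\qquad(\alpha\neq0).
$$
Being radial, it has a Fourier transform of the form $\widehat\psi_1(z)=\varphi(z^\top z)$, with $\varphi$ entire and $\varphi(0)\ne0$. As $\varphi$ has countably many zeros, we can choose $b\in(0,1)$ such that $\psi_1$ and $\psi_2=\psi_1(\cdot/b)$ have Fourier transforms with no common zero.

Let the $\xi_{\iota,\alpha}$ be independent and uniform on $[-1,1]$, and set
$$
g=c_0\sum_{\iota=1}^2\sum_{\alpha\ne0}|\alpha|^{-3|\alpha|}\,\xi_{\iota,\alpha}\,\partial^\alpha\psi_\iota .
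$$
The series converges in $C^\infty$, uniformly in $\xi$. We have $\int g=0$, and $|g|\le1$ for a small constant $c_0>0$. Write $\Phi_\xi=\Phi_{R_0}+\delta\widehat g$.

A *frame* consists of:

- linear coordinates $(z',\zeta)\in\mathbb C^{d-1}\times\mathbb C$ on $\mathbb C^d$;
- a closed ball $W\subset\mathbb C^{d-1}$ and disjoint closed discs $\Delta_1,\dots,\Delta_D\subset\mathbb C$;
- an index $\iota$ such that $\widehat\psi_\iota$ has no zero on any $W\times\Delta_j$.

A *multigraph* in this frame is a tuple $\sigma$ of continuous maps $\sigma_j:W\to\Delta_j$. We identify it with the union of their graphs, and use the supremum distance between multigraphs.

A set $\Sigma$ of multigraphs in one frame is *thin* if there is $L<D/d!$ with the following property. For all large $n$, the set $\Sigma$ is covered by at most $\exp(Ln^d\log n)$ closed balls of radius $n^{-5n}$ centred at multigraphs. The closure of a thin set is thin and compact.

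Below, constants denoted by $C$ do not depend on $n$.

### C.2 A random zero set avoids a thin set

**Lemma 8.** *If $\Sigma$ is thin, then almost surely $\Phi_\xi$ vanishes identically on no member of $\Sigma$.*

*Proof.* The functions $\Phi_\xi$ are uniformly Lipschitz on compact sets. So if $\Phi_\xi$ vanishes on a member of $\Sigma$, the event
$$
E_\sigma=\Big\{\sup_\sigma|\Phi_\xi|\le Cn^{-5n}\Big\}
$$
occurs for one of the centres $\sigma$ of the covering. It suffices to prove that, for large $n$ and uniformly in $\sigma$,
$$
\mathbb P(E_\sigma)\le\exp\big(-Dn^d\log n/d!\big). \tag{5}
$$
The union bound then tends to zero as $n\to\infty$.

Condition on all variables except $x=(\xi_{\iota,\alpha})_{1\le|\alpha|\le n}\in\mathbb R^N$, where $N\le(n+1)^d$. Then $\Phi_\xi$ is a fixed function plus $\delta c_0\widehat\psi_\iota\,p_x$, with
$$
p_x(z)=\sum_{1\le|\alpha|\le n}|\alpha|^{-3|\alpha|}x_\alpha(-iz)^\alpha .
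$$
Let $T:\mathbb C^N\to L^2(W)^D$ send $x$ to the restrictions of $\delta c_0\widehat\psi_\iota p_x$ to the $D$ graphs.

Consider the subspace of those $x\in\mathbb C^N$ for which
$$
p_x=\sum_{k<D}q_k(z')\zeta^k,\qquad \deg q_k\le n-D,\quad q_0(0)=0 .
$$
Its dimension is $M=D\binom{n-D+d-1}{d-1}-1$. Since $d\ge2$, we have $M\ge Dn^{d-1}/d!$ for large $n$.

The discs are disjoint, so the Vandermonde matrices $(\sigma_j(z')^k)_{j,k}$ have uniformly bounded inverses. Hence $\|q_k\|_{L^2(W)}\le C\|Tx\|$ on this subspace. The coefficients of a polynomial of degree at most $n$ are bounded by $C^n$ times its $L^2(W)$ norm. Returning to the original coordinates costs another factor $C^n$. Therefore, on this subspace,
$$
\|Tx\|\ge s\|x\|,\qquad s=C^{-n}n^{-3n}.
$$

For real $x$ we have $\|Tx\|^2=x^\top Hx$, where $H=\frac12(T^*T+\overline{T^*T})\ge\frac12T^*T$. By the min–max principle, the real symmetric matrix $H$ has $M$ eigenvalues at least $s^2/2$. So there is a real $M\times N$ matrix $\Pi$, with orthonormal rows, such that
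$$
\|Tx\|\ge s\|\Pi x\|/\sqrt2\qquad(x\in\mathbb R^N).
$$

Any two values $x,x'$ for which $E_\sigma$ occurs satisfy $\|T(x-x')\|\le Cn^{-5n}$. Thus $E_\sigma$ confines $\Pi x$ to a ball of radius $r\le C^nn^{-2n}$.

By the Cauchy–Binet formula, some $M\times M$ minor of $\Pi$ has modulus at least $N^{-M/2}$. Conditioning also on the other $N-M$ coordinates gives, for large $n$,
$$
\mathbb P(E_\sigma)\le(r\sqrt N)^M\le n^{-nM}.
$$
This implies (5). ∎

### C.3 Polar sets are thin

We use two classical results.

**Stoll's theorem and Crofton's formula** (see [3]). Let $\Gamma\subset\mathbb C^d$ be an analytic hypersurface and let $o\notin\Gamma$. Average, over the complex lines through $o$, the number of points of $\Gamma$ on the line within distance $r$ of $o$. This average is a constant multiple of $r^{2-2d}$ times the volume of $\Gamma$ in the ball of radius $r$ about $o$. It is bounded in $r$ only if $\Gamma$ is algebraic.

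**The linear Cauchy–Kovalevskaya estimate** [9, Theorem 9.4.5]. Let $\sum_{|\alpha|\le m}c_\alpha\partial^\alpha w=f$ on a ball centred at $z_0$, all functions being holomorphic. Let $\mathcal H$ be a hyperplane through $z_0$ that is noncharacteristic at $z_0$. Then, on a smaller ball, $|w|$ is at most a constant times the supremum of $|f|$ and of the $m$ Cauchy data of $w$ on $\mathcal H$. The smaller ball and the constant are uniform if the $c_\alpha$ are uniformly bounded and the principal symbol at $z_0$, evaluated on the conormal of $\mathcal H$, is bounded away from zero.

**Lemma 9.** *There are countably many thin sets with the following property. If $F$ is differentially algebraic and meromorphic of finite order, then every irreducible component $\Gamma$ of its polar set contains a member of one of them.*

*Proof. Step 1: algebraic components.* Let $\Gamma=\{p=0\}$ with $p$ an irreducible polynomial. Near a point of $\Gamma$ where $dp\neq0$, choose a frame with $D=1$ in which $\Gamma$ is a graph.

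By the implicit function theorem, the zero set of every nearby polynomial of no larger degree contains a graph in this frame. This graph is a Lipschitz function of the coefficients. At scale $n^{-5n}$, these graphs have covering number $\exp(O(n\log n))$, so they form a thin set. Countably many such neighbourhoods cover all irreducible polynomials.

*Step 2: a frame for a non-algebraic component.* Write $F=\Psi/\Theta$, with $\Psi,\Theta$ entire and
$$
|\Psi(z)|,\ |\Theta(z)|\le a\exp(a\|z\|^\varrho) \tag{6}
$$
for positive integers $a,\varrho$. Choose an equation $P(j^mF)=0$, where $j^mF=(\partial^\alpha F)_{|\alpha|\le m}$, of minimal order $m$ and then of minimal degree. Since $F$ is not constant, $m\ge1$. By minimality,
$$
\frac{\partial P}{\partial y_\alpha}(j^mF)\not\equiv0\quad\text{for some }|\alpha|=m. \tag{7}
$$
Set $L=75m(13\varrho)^{d-1}$, and fix an integer $D>d!\,L$.

Choose $\iota$ such that $\widehat\psi_\iota\not\equiv0$ on $\Gamma$. Let $Z=\{\Psi\Theta\widehat\psi_\iota=0\}$ and let $o\notin Z$. By Sard's theorem, almost every line through $o$ meets $Z$ only at regular points, and transversally. Since $\Gamma$ is not algebraic, one such line meets $\Gamma$ in at least $D$ points. No other component of $Z$ passes through these points, so $\widehat\psi_\iota$ does not vanish there.

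Take coordinates in which this line is parallel to the $\zeta$-axis. We obtain a frame with the following properties:
$$
\begin{gathered}
\Psi\Theta\ne0\ \text{ on } W\times\partial\Delta_j,\\
(\zeta-\sigma_j(z'))^kF\ \text{ is holomorphic and nonzero on } W\times\Delta_j .
\end{gathered}\tag{8}
$$
Here $k\ge1$ is the order of the pole along $\Gamma$, and $\sigma$ is a holomorphic multigraph contained in $\Gamma$. These properties survive small perturbations of the frame, so we may take the frame to have rational data.

There are countably many choices for the frame and for $a,\varrho,m,\deg P,k$. Fix one. Let $\mathcal W$ be the set of triples $(P,\Psi,\Theta)$ with these data that satisfy $P(j^mF)=0$, (6), (7), and (8) for some $\sigma$. With locally uniform convergence, $\mathcal W$ is a separable metric space. It therefore suffices to show that each triple has a neighbourhood whose multigraphs form a thin set.

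*Step 3: Cauchy data determine the multigraph stably.* Fix a triple of $\mathcal W$. By (7), there are a point $z_0$ with $\Theta(z_0)\neq0$ and a hyperplane $\mathcal H\ni z_0$ that is noncharacteristic for the linearized equation.

Let $(P_1,\Psi_1,\Theta_1)$ and $(P_2,\Psi_2,\Theta_2)$ lie in a small neighbourhood of the fixed triple. Assume that the coefficients of $P_1$ and $P_2$ differ by at most $\eta$. Assume also that the normal derivatives of orders $0,\dots,m-1$ of $\Psi_1-\Psi_2$ and $\Theta_1-\Theta_2$ are at most $\eta$ in modulus on the unit polydisc of $\mathcal H$ centred at $z_0$.

On a fixed ball about $z_0$, the function $w=F_1-F_2$ satisfies
$$
\sum_{|\alpha|\le m}c_\alpha\,\partial^\alpha w=(P_2-P_1)(j^mF_2),\qquad
c_\alpha=\int_0^1\frac{\partial P_1}{\partial y_\alpha}\big(j^mF_2+s\,j^mw\big)\,ds .
$$
The $c_\alpha$ are uniformly close to the coefficients of the fixed linearized equation. The right-hand side and the Cauchy data of $w$ are $O(\eta)$. By the Cauchy–Kovalevskaya estimate, $w=O(\eta)$ on a fixed ball of radius $r_1$ about $z_0$.

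The entire function $\Xi=\Psi_1\Theta_2-\Psi_2\Theta_1$ is thus $O(\eta)$ on that ball. Let $r_2>r_1$ be such that the ball of radius $r_2$ about $z_0$ contains every $W\times\Delta_j$. By (6), $\Xi$ is uniformly bounded on the ball of radius $r_2^2/r_1$. The three circles theorem, applied on lines through $z_0$, gives $\Xi=O(\eta^{1/2})$ on the ball of radius $r_2$.

By (8), it follows that $F_1/F_2=1+O(\eta^{1/2})$ on $W\times\partial\Delta_j$. Let $\sigma^1,\sigma^2$ be the two multigraphs. For small $\eta$, the residue theorem and an integration by parts give
$$
k(\sigma^2_j-\sigma^1_j)=\frac1{2\pi i}\oint_{\partial\Delta_j}\zeta\,\partial_\zeta\log\frac{F_1}{F_2}\,d\zeta=-\frac1{2\pi i}\oint_{\partial\Delta_j}\log\frac{F_1}{F_2}\,d\zeta=O(\eta^{1/2}). \tag{9}
$$

*Step 4: counting.* Take $\eta=n^{-11n}$. For large $n$, (9) then gives a distance at most $n^{-5n}$ between the multigraphs.

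The $2m$ normal derivatives of $\Psi$ and $\Theta$ on $\mathcal H$ are entire functions of $d-1$ variables. By (6) and Cauchy's inequalities, their Taylor coefficients of total degree $l\ge1$ at $z_0$ are at most $C^l\,l^{-l/\varrho}$. On the unit polydisc, the terms of degree above $12\varrho n$ therefore contribute at most $C^nn^{-12n}=o(\eta)$.

The remaining Taylor coefficients, together with the coefficients of $P$, are at most $3m(13\varrho n)^{d-1}$ uniformly bounded complex numbers. Round each to a grid of mesh $n^{-12n}$. For large $n$, each has at most $n^{25n}$ possible rounded values. Two triples with the same rounded values satisfy the hypotheses of Step 3.

The multigraphs of the neighbourhood are therefore covered by at most
$$
\exp\big(75m(13\varrho)^{d-1}n^d\log n\big)=\exp(Ln^d\log n)
$$
balls of radius $n^{-5n}$. Since $L<D/d!$, they form a thin set. ∎

### C.4 End of the proof

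Replace the thin sets of Lemma 9 by their closures $\Sigma_1,\Sigma_2,\dots$. Let $\mathcal B_l$ be the set of laws $R$ such that $\Phi_R$ vanishes identically on some member of $\Sigma_l$. By Lemma 9, every law that fails H2$_\star$ lies in some $\mathcal B_l$. By Lemma 8, $R_0+\delta g\,dx$ almost surely lies in none. This proves statement 1.

For statement 2, take $\mathsf B\subset S$. Weak convergence of laws on $S$ implies locally uniform convergence of their characteristic functions on $\mathbb C^d$. Since $\Sigma_l$ is compact, $\mathcal B_l$ is closed in each of the three spaces.

Any law $R$ on $S$ is approximated in total variation by
$$
(1-\eta)R+\eta\,\mathrm{Unif}(\mathsf B)+\delta g\,dx,
$$
with $\eta$ small and then $\delta$ small. This law has a density if $R$ does, and it almost surely avoids every $\mathcal B_l$. So the complement of $\bigcup_l\mathcal B_l$ is a dense $G_\delta$. ∎

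## Appendix D. Proof of Proposition 5

The function $\lambda_0(z)=(\cosh1-\cos z)/(1+z^2)$ is entire and satisfies
$$
|\lambda_0(z)|\le \frac{Ce^{|\operatorname{Im}z|}}{1+|z|^2}.
$$
On $\mathbb R$ it is at least $c/(1+x^2)$ with $c>0$. Cauchy's inequality on a circle of radius $k$ gives $|\lambda_0^{(k)}|\le C_1^k\lambda_0$ on $\mathbb R$.

Let $M>0$ bound the coordinates of both signals. Rescaling, normalizing and taking products, we obtain an entire probability density $\lambda$ on $\mathbb R^{d_1}$ with $|\partial^\alpha\lambda|\le(\theta/M)^{|\alpha|}\lambda$. Set
$$
Q=\widetilde R*(\lambda\otimes\delta_0),\qquad \widetilde Q=R*(\lambda\otimes\delta_0).
$$
Then $R*Q=\widetilde R*\widetilde Q$.

Put $\pi_\alpha=\theta^{|\alpha|}/\alpha!$. We may assume that $\theta$ is small enough for $\sum_{\alpha\ne0}\pi_\alpha\le1$. Let $R^{(2)}$ be the law of $X^{(2)}$. By Taylor's formula, the density of $\widetilde Q$ with respect to $\lambda\otimes R^{(2)}$ is
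$$
\frac{\mathbb E[\lambda(x-X^{(1)})\mid X^{(2)}=y]}{\lambda(x)}=1+\sum_{\alpha\ne0}\pi_\alpha f_\alpha(x)g_\alpha(y),
$$
with real functions $f_\alpha,g_\alpha$ bounded by one in modulus. This density equals
$$
\Big(1-\sum_{\alpha\neq0}\pi_\alpha\Big)+\sum_{\alpha\ne0}\sum_{\pm}\frac{\pi_\alpha}2\,\big(1\pm f_\alpha(x)\big)\big(1\pm g_\alpha(y)\big).
$$
Each term defines a nonnegative product measure, and the term indexed by $(\alpha,\pm)$ has mass at most $2\pi_\alpha$. The same argument applies to $Q$. ∎
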